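# Admissible Sampling for Least-Squares Reconstruction: A Stein Paradox in Dimension Five

Claude

*Autonomous unpublished manuscript*

**Abstract**—A basic task in sampling theory is to decide where a signal should be measured. We consider a real signal in a $d$-dimensional space, observed in white Gaussian noise of known level and always reconstructed by least squares. A fixed observation time may be divided freely among the members of an arbitrary compact spanning family of sampling vectors. We prove that the best fixed allocation is mean-squared error (MSE) admissible among adaptive allocations if and only if $d\le4$. For $d\ge5$, a two-stage rule has strictly smaller MSE for every signal. For bandlimited periodic signals and $n\ge d$ equally accurate point samples, uniform sampling is inadmissible among randomized adaptive rules exactly when $d\ge5$ and $n>d$. In high dimension the gain is of first order. For equal-norm tight families, and for sufficiently oversampled bandlimited signals, a dominating rule removes a fraction of the MSE that is bounded below at each signal-to-noise ratio. If every direction can be sampled, a dominating rule asymptotically attains the MSE of James–Stein shrinkage.

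**Index Terms**—Adaptive sampling, admissibility, least squares, optimal design, Stein's paradox.

## I. INTRODUCTION

A system that recovers a signal from noisy measurements has two parts, a sampler and a reconstruction. When the signal is deterministic, the mean-squared error (MSE) generally depends on the signal, and systems are naturally compared by domination. One system *dominates* another if its MSE is never larger and is sometimes smaller. A system that cannot be dominated is *admissible*.

Eldar [1] developed this viewpoint for generalized sampling. With the sampler held fixed, she characterized the reconstructions that are admissible among linear ones, and showed how to dominate the others. Nonlinear shrinkage can improve further on least squares [2], [3].

Here we address the other half of the problem. We hold the reconstruction fixed at least squares, and ask which *samplers* are admissible. Among samplers chosen in advance the answer is classical: the MSE does not depend on the signal, and is minimized by an A-optimal design [4]. Examples are tight frames [5], uniform sampling of bandlimited periodic signals, and Neyman allocation among several means. The information in a linear Gaussian measurement does not depend on the signal either. It would therefore seem pointless to let early samples influence later ones.

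We show that this intuition is correct up to dimension four and fails from dimension five on. Throughout, signals are real and the noise is white and Gaussian with known level. Our results are as follows.

1. Suppose that observation time can be divided freely. For every compact spanning family of sampling vectors, a fixed sampler is admissible if and only if it is A-optimal and $d\le4$ (Theorem 1).
2. For $n$ equally accurate point samples of a bandlimited periodic signal with $d\ge5$, uniform sampling is admissible at the Nyquist rate $n=d$. At every higher rate it is strictly dominated by a randomized rule that adapts one sampling time (Theorem 2).
3. For large $d$, a dominating rule saves at least a fraction $c/(1+\mathrm{SNR})^2$ of the MSE, where $c$ is absolute and SNR is the signal-to-noise ratio. This holds for all equal-norm tight families with divisible time, and for bandlimited point sampling with $n\ge52d$ (Theorem 3).
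4. With divisible time and all directions available, the fraction saved by a dominating rule reaches $1/(1+\mathrm{SNR})$ as $d\to\infty$. This is the James–Stein gain, and no sampler with any reconstruction has a better limiting curve (Theorem 4).

Much of the previous work on adaptive sampling concerns worst-case error, where adaptation is known to be of limited use [6], [7]. Closer to our question, Schwabe [8] demonstrated that adaptation can improve an experiment even in a linear model. Lane [9], [10] obtains gains from ancillary statistics of the errors, with the constant-variance normal model excluded in [10]. Under Gaussian noise, a rule driven only by residuals has constant MSE and cannot beat the best fixed design (Section III-A). Rosenman and Hunter [11] adapt the allocation to a shrinkage estimator. We know of no earlier determination of when a fixed design is admissible for least squares in the Gaussian model.

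Several of our tools are borrowed. We use Stein's integration by parts [12], Woodroofe's application of it to the posterior of a sequentially designed experiment [13], and Blyth's method [14]. Reducing admissibility to a differential inequality follows the tradition of Brown [15]. The main new step is to solve the resulting second-order system, which need not be elliptic, for an arbitrary sampling family.

Section II sets up the model. Section III characterizes the admissible fixed samplers, Section IV treats uniform sampling, and Section V quantifies the gain. The longer proofs are in the appendices.

## II. SAMPLING FRAMEWORK

An orthonormal basis identifies the signal space $\mathcal W$ with $\mathbb R^d$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\nabla^2$ for the Hessian. For a matrix field $A$, let $\operatorname{div}\operatorname{div}A=\sum_{i,j}\partial_i\partial_jA_{ij}$. We also set
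$$F(x)=(1+\|x\|^2)^{-2}.$$
Positive constants $c,C$ may change from line to line. They are absolute in Section V and Appendices C and D. Elsewhere they may depend on the sampling problem, but never on $x$.

### A. Sampling Rules

Let $\mathcal S\subset\mathbb R^d$ be a compact set of sampling vectors that spans $\mathbb R^d$. A *rule* takes some fixed finite number of samples
$$y_k=\sqrt{a_k}\,s_k^Tx+\varepsilon_k,\qquad s_k\in\mathcal S,\quad a_k\ge0,\quad\sum_ka_k=1, \tag{1}$$
where the $\varepsilon_k$ are independent standard normal variables. The number $a_k$ is the time spent on the $k$th sample. The pair $(s_k,a_k)$ may depend measurably on earlier samples and on independent randomization. A rule is *fixed* if these pairs are constants. Other noise levels and time budgets reduce to (1) by scaling.

Define
$$J=\sum_ka_ks_ks_k^T,\qquad z=\sum_k\sqrt{a_k}\,s_ky_k.$$
In analogy with the direct-sum condition of [1], we require $J$ to be invertible almost surely, and write $V=J^{-1}$. The least-squares reconstruction and its MSE are
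$$\hat x=Vz,\qquad R(x)=E_x\|\hat x-x\|^2.$$
With exactly $d$ samples, $\hat x$ is the consistent reconstruction of [1]. Domination and admissibility refer to $R$ on all of $\mathbb R^d$. Domination is *strict* if the MSE is smaller at every $x$.

For any rule, the likelihood ratio of $x$ against $0$ is
$$\exp\big(x^Tz-\tfrac12x^TJx\big). \tag{2}$$
In particular, null events do not depend on $x$.

### B. Fixed Rules

A fixed rule has $R(x)=\operatorname{Tr}V$. Every attainable $J$ lies in the compact convex hull of $\{ss^T:s\in\mathcal S\}$. Let $J_0$ minimize $\operatorname{Tr}J^{-1}$ over this set, and put
$$V_0=J_0^{-1},\qquad\gamma=\operatorname{Tr}V_0,\qquad\Delta=J-J_0.$$
We have
$$V=V_0-V_0\Delta V_0+V_0\Delta V\Delta V_0. \tag{3}$$
Optimality gives $\operatorname{Tr}(V_0\Delta V_0)\le0$, and compactness gives $V\succeq cI$. Hence
$$\operatorname{Tr}V-\gamma\ge c\|\Delta\|^2, \tag{4}$$
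so $J_0$ is unique.

An *A-optimal allocation* is a representation $J_0=\sum_{j=1}^r\mu_js_js_j^T$ with $s_j\in\mathcal S$, $\mu_j>0$ and $\sum_j\mu_j=1$. Differentiating $\operatorname{Tr}J^{-1}$ with respect to the weights shows that
$$s_j^TV_0^2s_j\ \text{ does not depend on }j. \tag{5}$$

### C. Two-Stage Rules

All our dominating rules have the following form. The first stage depends at most on a random seed $U$, and has an invertible information matrix $J_1$. Fix a nonrandom $\Gamma\succeq J_1^{-1}$. The *pilot* $w$ is the first-stage least-squares estimate plus fresh Gaussian noise of covariance $\Gamma-J_1^{-1}$. Thus $w\sim N(x,\Gamma)$, independently of $U$. The second stage is a function of $(U,w)$. A nonrandomized rule has no seed and takes $\Gamma=J_1^{-1}$.

**Proposition 1:** For a two-stage rule,
$$R(x)=E\big[\operatorname{Tr}V+\operatorname{Tr}\big(V^2H(w-x)\big)\big],\qquad H(u)=\Gamma^{-1}uu^T\Gamma^{-1}-\Gamma^{-1}. \tag{6}$$

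*Proof:* Split $z-Jx=\xi_1+\xi_2$ according to stages. Given the first stage and the pilot, $\xi_2$ has mean zero and covariance $J-J_1$. Therefore
$$R(x)=E\big[\operatorname{Tr}V+\operatorname{Tr}\big(V^2(\xi_1\xi_1^T-J_1)\big)\big].$$
Given $U$, the vectors $\xi_1$ and $w-x$ are jointly Gaussian, with covariances $J_1$ and $\Gamma$ and cross-covariance $I$. It follows that $E[\xi_1\xi_1^T-J_1\mid U,w]=H(w-x)$. ∎

Note that $H=\nabla^2\varphi_\Gamma/\varphi_\Gamma$, where $\varphi_\Gamma$ is the $N(0,\Gamma)$ density. If $V$ depends only on $w$ and integration by parts is permitted, then
$$R(x)=E\big[\operatorname{Tr}V(w)+\operatorname{div}\operatorname{div}V^2(w)\big]. \tag{7}$$
By (4), adaptation has a quadratic cost in the first term. Its effect on the second term is linear, and may have either sign.

## III. ADMISSIBLE AND DOMINATING SAMPLING RULES

**Theorem 1:** Consider the model (1) with least-squares reconstruction, where $\mathcal S$ is any compact set spanning $\mathbb R^d$.

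1) If $d\le4$, then every rule with $R(x)\le\gamma$ for all $x$ has $J=J_0$ almost surely and $R\equiv\gamma$.

2) If $d\ge5$, then for every A-optimal allocation there is a nonrandomized two-stage rule, using the same sampling vectors, such that
$$R(x)\le\gamma-\frac{c}{(1+\|x\|^2)^2}\qquad\text{for all }x. \tag{8}$$

3) The order of decay in (8) is optimal: every rule with $R\le\gamma$ satisfies $\liminf_{\|x\|\to\infty}\|x\|^4(\gamma-R(x))<\infty$.

In particular, a fixed rule is admissible if and only if it is A-optimal and $d\le4$.

As an example, let $\mathcal S$ consist of the coordinate vectors divided by known noise levels $\sigma_j$. Then $\hat x$ is the vector of sample means, and the A-optimal allocation is Neyman's, $\mu_j\propto\sigma_j$. With five or more means, a second-stage reallocation of observation time lowers the total MSE of the sample means, whatever the true means are.

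### A. Admissibility for $d\le4$

**Lemma 1:** In any dimension there are $\kappa,c,C>0$ with the following property. Let $\pi>0$ be smooth and integrable, with $\|\nabla\pi\|\le\kappa\pi$ and $\|\nabla^2\pi\|\le\kappa\pi$. Then every rule satisfies
$$\int(R-\gamma)\pi\,dx\ \ge\ c\int E_x\|\Delta\|^2\,\pi\,dx-C\int\frac{\|\nabla^2\pi\|^2}{\pi}\,dx. \tag{9}$$

*Proof:* See Appendix A. ∎

*Proof of Theorem 1, part 1:* For large $a$, let $\pi=h^4$, where
$$h(x)=\frac1{\log a}\int_a^{a^2}\frac{dt}{t+\|x\|^2}.$$
Then $0<h\le\min\{1,\ a^2/(\|x\|^2\log a)\}$, so $\pi$ is integrable. Also $h\to1$ pointwise as $a\to\infty$. Differentiating under the integral gives
$$\|\nabla^kh\|\le C(a+\|x\|^2)^{-k/2}\min\{h,1/\log a\},\qquad k=1,2.$$
Thus Lemma 1 applies for large $a$, and
$$\frac{\|\nabla^2\pi\|^2}{\pi}\le C\big(h^2\|\nabla^2h\|^2+\|\nabla h\|^4\big)\le\frac{C\min\{1,a^4/\|x\|^4\}}{(\log a)^2(a+\|x\|^2)^2}.$$
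For $d\le4$, the integral of the right side is $O(1/\log a)$.

If $R\le\gamma$, then (9) and Fatou's lemma give $E_x\|\Delta\|^2=0$ for almost every $x$. By (2), $J=J_0$ almost surely for every $x$. Now $\hat x-x=V_0\sum_k\sqrt{a_k}s_k\varepsilon_k$ is a sum of martingale differences. Hence $R(x)=\operatorname{Tr}(V_0^2J_0)=\gamma$. ∎

*Proof of Theorem 1, part 3:* Take $\pi=(1+\|x\|^2/a)^{-d}$ with $a$ large. Here $\|\nabla\pi\|\le C\pi/\sqrt a$ and $\|\nabla^2\pi\|\le C\pi/a$, so (9) gives
$$\int(\gamma-R)\pi\,dx\le Ca^{-2}\int\pi\,dx. \tag{10}$$
The shell $\sqrt a\le\|x\|\le2\sqrt a$ carries a fixed fraction of the mass of $\pi$. If $R\le\gamma$, it must contain a point where $\gamma-R\le Ca^{-2}$. ∎

Inequality (10) also shows that $\sup_xR(x)\ge\gamma$ for every rule. Adaptation therefore cannot lower the worst-case MSE, and no rule with constant MSE improves on $\gamma$.

### B. Dominating Rules for $d\ge5$

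Fix an A-optimal allocation $(s_j,\mu_j)_{j\le r}$. By (3),
$$V^2=V_0^2-\mathcal L(\Delta)+O(\|\Delta\|^2),\qquad\mathcal L(\Delta)=V_0\Delta V_0^2+V_0^2\Delta V_0, \tag{11}$$
for small $\Delta$. The effect of giving extra time to $s_j$ is therefore governed by the quadratic form
$$p_j(\xi)=\xi^T\mathcal L(s_js_j^T)\xi=2(s_j^TV_0\xi)(s_j^TV_0^2\xi).$$
Since the total time is fixed, only the differences $P_j=p_j-p_r$, $j<r$, are available. The vector $P=(P_j)$ can vanish at nonzero $\xi$. For equal allocation among coordinates, it vanishes at every $(\pm1,\dots,\pm1)$. The key observation is that these zeros are always nondegenerate.

**Lemma 2:** If $\xi\ne0$ and $P(\xi)=0$, then the Jacobian $DP(\xi)$ has kernel $\mathbb R\xi$.

*Proof:* Put $\alpha_j=s_j^TV_0\xi$ and $\beta_j=s_j^TV_0^2\xi$. For every vector $\xi$,
$$\sum_j\mu_j\alpha_j\beta_j=\xi^TV_0J_0V_0^2\xi=\|V_0\xi\|^2. \tag{12}$$
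At a nonzero root of $P$, the products $\alpha_j\beta_j$ are equal, and hence positive.

Define $\alpha_j',\beta_j'$ in the same way from a vector $\xi'$. Then $DP(\xi)\xi'=0$ means that $\alpha_j'\beta_j+\alpha_j\beta_j'$ does not depend on $j$. This holds for $\xi'=\xi$, with a positive common value. Given any $\xi'$ in the kernel, we may thus subtract a multiple of $\xi$ so that the common value is zero. Applying (12) to the resulting vector gives
$$\|V_0\xi'\|^2=\sum_j\mu_j\alpha_j'\beta_j'=-\sum_j\mu_j(\alpha_j')^2\frac{\beta_j}{\alpha_j}\le0.$$
So that vector is zero. ∎

Nondegeneracy is enough for the system to have a fundamental solution with the same pointwise bound as that of the Laplacian.

**Lemma 3:** Let $d\ge5$, and let $P$ be a vector of real quadratic forms with the property in Lemma 2. Then there are real measurable functions $G_j$ with $|G_j(x)|\le C\|x\|^{2-d}$ such that $\sum_jP_j(\partial)G_j=\delta_0$ as tempered distributions.

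*Proof:* See Appendix B. ∎

Set $b_j=G_j*F$ for $j<r$, and $b_r=-\sum_{j<r}b_j$. Because $d>4$,
$$\int\|w-v\|^{2-d}F(v)\,dv\le\frac C{1+\|w\|^2}.$$
For large $w$, this follows by treating separately the regions $\|v\|\le\|w\|/2$, $\|v-w\|\le\|w\|/2$, and the remainder. For bounded $w$ the integral is bounded. Fubini's theorem now gives
$$\sum_{j=1}^rb_j=0,\qquad|b_j|\le CF^{1/2},\qquad\sum_{j=1}^rp_j(\partial)b_j=F, \tag{13}$$
the last identity holding for tempered distributions. Write $B(w)=\sum_jb_j(w)s_js_j^T$.

**Proposition 2:** Let $d\ge5$. Consider two-stage rules indexed by small $\eta>0$, with a common $\Gamma$, such that
$$\|\Delta\|\le C\eta F(w)^{1/2},\qquad\big\|E[\Delta\mid w]-\eta B(w)\big\|\le C\eta^2F(w). \tag{14}$$
Then (8) holds for each sufficiently small $\eta$.

*Proof:* Insert (3) and (11) into (6), and condition on $w$. We have $EH(w-x)=0$. Moreover, $\operatorname{Tr}(V_0^2B)=0$ by (5) and (13). Hence
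$$R(x)-\gamma\le-\eta E\operatorname{Tr}\big(\mathcal L(B(w))H(w-x)\big)+C\eta^2E\big[F(w)(1+\|w-x\|^2)\big].$$
By (13), the first expectation equals
$$\sum_j\int b_j(w)\,p_j(\partial)\varphi_\Gamma(w-x)\,dw=EF(w).$$
Both $F(w)/F(x)$ and its reciprocal are at most $4(1+\|w-x\|^2)^2$. Therefore $R(x)-\gamma\le(-c\eta+C\eta^2)F(x)$. ∎

*Proof of Theorem 1, part 2:* First observe each $s_j$ for time $\mu_j/2$, and let $w$ be the least-squares estimate. Then observe $s_j$ for time $\mu_j/2+\eta b_j(w)$. By (13), these times are nonnegative for small $\eta$, and the total time is one. Since $\Delta=\eta B(w)$, Proposition 2 applies. ∎

## IV. UNIFORM SAMPLING

We now require exactly $n$ samples of equal accuracy, so that $a_k=1/n$. Only the sampling vectors can be adapted.

Let $\mathcal W$ be the space of real trigonometric polynomials of degree at most $K$, with $\|x\|^2=(2\pi)^{-1}\int_0^{2\pi}x(t)^2dt$. Then $d=2K+1$, and evaluation at time $t$ corresponds to
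$$s(t)=\big(1,\sqrt2\cos t,\sqrt2\sin t,\dots,\sqrt2\cos Kt,\sqrt2\sin Kt\big)^T. \tag{15}$$
Since $\|s(t)\|^2=d$, every rule has $\operatorname{Tr}J=d$. Any $n\ge d$ equally spaced times give $J=I$. Thus uniform sampling is A-optimal, with $\gamma=d$. By periodicity, any chosen time can be realized in a later period, so adaptation is compatible with causality.

**Theorem 2:** Consider least-squares reconstruction from $n\ge d$ equally accurate point samples (15). Uniform sampling is inadmissible among randomized adaptive rules if and only if $d\ge5$ and $n>d$. In that case, (8) is achieved by a randomized rule that uses a randomly shifted uniform grid and adapts only the last sampling time.

*Proof:* For $d\le4$, admissibility follows from Theorem 1.

Let $n=d$, and consider any rule. Apply Gram–Schmidt to $s_1,\dots,s_d$ to obtain $e_1,\dots,e_d$. The reconstruction interpolates the samples, so
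$$\sum_{i\le k}(s_k^Te_i)\,e_i^T(\hat x-x)=\sqrt d\,\varepsilon_k.$$
By induction, $e_k^T(\hat x-x)$ equals $\sqrt d\,\varepsilon_k/(s_k^Te_k)$ plus a quantity determined before $\varepsilon_k$ is drawn. Since $|s_k^Te_k|\le\sqrt d$, its second moment is at least one. Hence $R(x)\ge d$ for every $x$.

Now let $d\ge5$ and $n>d$. Construct the functions in (13) for the allocation with weights $1/n$ at $t_j=2\pi(j-1)/n$, $1\le j\le n$. Write $M(t)=s(t)s(t)^T$.

Draw $U$ uniformly from $[0,2\pi)$, and sample at $U+2\pi k/n$ for $1\le k<n$. Then
$$J_1=I-M(U)/n\succeq(1-d/n)I,$$
so we may form a pilot with $\Gamma=(1-d/n)^{-1}I$. Take the last sample at time $U+\eta\theta(U,w)$, where
$$\theta(t,w)=-2\pi n\sum_{j:\,t_j\le t}b_j(w).$$
Taylor's formula gives $\Delta=(\eta/n)\theta(U,w)M'(U)+O(\eta^2F(w))$. Since $\sum_jb_j=0$,
$$\frac1{2\pi n}\int_0^{2\pi}\theta(t,w)M'(t)\,dt=\sum_jb_j(w)\big(M(t_j)-M(2\pi)\big)=B(w).$$
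As $U$ and $w$ are independent, (14) holds, and Proposition 2 completes the proof. ∎

**Corollary 1:** Let $\mathcal S$ be a sphere centered at the origin, and consider rules with $n\ge d$ equally accurate samples. A tight frame is inadmissible for least squares among such randomized adaptive rules if and only if $d\ge5$ and $n>d$.

*Proof:* Scale the radius to $\sqrt d$, so that every tight frame has MSE $d$. The two admissibility arguments above are unchanged. For domination when $d$ is odd, use the curve (15). When $d=2K$, delete its first coordinate. The resulting curve has $\|s(t)\|^2=d$, and $n>d$ equally spaced times again give $J=I$. The same construction applies. ∎

## V. THE SIZE OF THE GAIN

The preceding rules are small perturbations, and their proofs do not show that the gain is substantial. We now show that in high dimension it is of the same order as the MSE itself. Define $\mathrm{SNR}=\|x\|^2/\gamma$.

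### A. Tight Families and Point Samples

**Theorem 3:** There are absolute constants $d_0$ and $c>0$ with the following property. Let $d\ge d_0$, and consider either of two settings:

1) time is divisible, the vectors in $\mathcal S$ have equal norms, and $J_0$ is a multiple of $I$;

2) the setting of Theorem 2, with $n\ge52d$.

Then least squares with a nonrandomized two-stage rule achieves
$$R(x)\le\gamma\Big(1-\frac c{(1+\mathrm{SNR})^2}\Big)\qquad\text{for all }x.$$

*Proof:* See Appendix C. ∎

Roughly speaking, the rule moves effort away from measurements whose pilot values are close to zero. Large pilot values are then diluted by more fresh data than small ones. This biases least squares toward the origin, which also explains why there is no conflict with the Cramér–Rao bound for unbiased estimators.

### B. Unrestricted Directions

If $\|x\|\le L$ is known, the linear minimax reconstruction of [1, Proposition 4] multiplies the consistent reconstruction by $L^2/(L^2+\gamma)$. Its worst-case MSE is $\gamma L^2/(L^2+\gamma)$. The next theorem shows that sampling alone asymptotically achieves this value for all $L$ at once.

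**Theorem 4:** Let $\mathcal S$ be a sphere centered at the origin, and let time be divisible. There are absolute constants $d_0,C$ such that, for $d\ge d_0$, least squares with a nonrandomized two-stage rule satisfies
$$R(x)<\gamma,\qquad R(x)\le\gamma\Big(\frac{\mathrm{SNR}}{1+\mathrm{SNR}}+\frac C{\sqrt d}\Big)\qquad\text{for all }x. \tag{16}$$
Conversely, let $\psi$ be bounded and continuous. Suppose that for arbitrarily large $d$, some rule with some reconstruction has MSE at most $\gamma\psi(\mathrm{SNR})$ for all $x$. Then $\psi(\lambda)\ge\lambda/(1+\lambda)$ for every $\lambda>0$.

*Proof:* See Appendix D. ∎

This rule measures the signal very accurately along the pilot estimate. It thereby measures the best shrinkage factor directly, at a negligible cost in observation time.

## VI. CONCLUSION

We determined the fixed samplers that are admissible for least-squares reconstruction in white Gaussian noise. With divisible time, the answer is the same for every compact spanning family: the sampler must be A-optimal, and the dimension must be at most four. The same threshold governs uniform sampling of bandlimited periodic signals above the Nyquist rate. In high dimension, and with all directions available, the sampler alone can deliver asymptotically the whole benefit of James–Stein shrinkage.

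We have not optimized the constants in Theorems 3 and 4. The best gain attainable with point samples remains open, as does the case of an unknown noise level.

## APPENDIX A
## PROOF OF LEMMA 1

Since (9) is homogeneous in $\pi$, we may assume that $\pi$ is a probability density, and draw $x$ from it. By (2), the posterior density given all data and randomization is proportional to $\varphi_V(x-\hat x)\pi(x)$.

Let $A=\nabla^2\pi(x)/\pi(x)$, and let $\bar A$ be its posterior mean. Since $\nabla\pi$ and $\nabla^2\pi$ are integrable, $EA=0$. The left side of (9) is therefore $EZ$, where
$$Z=E\big[\|\hat x-x\|^2\mid\text{data}\big]-\gamma-\operatorname{Tr}(V_0^2\bar A). \tag{17}$$
The identity $uu^T\varphi_V(u)=V\varphi_V(u)+V\nabla^2\varphi_V(u)V$ and two integrations by parts give
$$Z=\operatorname{Tr}V-\gamma+\operatorname{Tr}\big((V^2-V_0^2)\bar A\big). \tag{18}$$
Put $T=2(\gamma+2)$. Choose $\kappa$ so small that $1/(4\kappa^2)\ge\gamma+2$ and $\kappa\operatorname{Tr}V_0^2\le1$.

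Suppose first that $\|V\|\le T$. Then $V-V_0=-V\Delta V_0$ implies $\|V^2-V_0^2\|\le C\|\Delta\|$. From (4), (18) and Young's inequality,
$$Z\ge c\|\Delta\|^2-C\|\bar A\|^2. \tag{19}$$

Suppose next that $\|V\|>T$. Let $e$ be a unit eigenvector of $J$ with eigenvalue $\lambda<1/T$, and put $X=e^T(x-\hat x)$. Let $v$ be the posterior mean of $X^2$. Integration by parts along $e$ gives
$$1=E\big[X(\lambda X-\partial_e\log\pi)\mid\text{data}\big]\le v/T+\kappa\sqrt v.$$
Thus $v\ge\min\{T/2,\,1/(4\kappa^2)\}=\gamma+2$, and (17) gives $Z\ge1$. Since $\Delta$ is bounded, (19) holds in this case too, after decreasing $c$.

Take expectations in (19). Jensen's inequality gives $E\|\bar A\|^2\le\int\|\nabla^2\pi\|^2/\pi$, which proves (9). ∎

## APPENDIX B
## PROOF OF LEMMA 3

*Structure of the zeros.* Let $\xi_0$ be a unit root of $P$. Write $\xi=\tau\xi_0+\omega$ with $\omega\perp\xi_0$. Then
$$P(\xi)=\tau L\omega+P(\omega),$$
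where $L=DP(\xi_0)$ is injective on $\xi_0^\perp$. For small $\epsilon>0$ it follows that
$$\|P(\xi)\|\ge c|\tau|\,\|\omega\|\qquad\text{when }\|\omega\|\le2\epsilon|\tau|. \tag{20}$$
So the roots on the unit sphere are isolated, and the nonzero roots lie on finitely many lines.

Decrease $\epsilon$ so that the cones in (20) about distinct lines meet only at the origin. For each line choose a cutoff $\chi$ that is homogeneous of degree zero, smooth off the origin, supported in that cone, and equal to one where $\|\omega\|\le\epsilon|\tau|$. Let $\chi_0$ be one minus the sum of these cutoffs.

Put $m=P/\|P\|^2$. This function is real, even and homogeneous of degree $-2$. By (20) it is $O(\|\omega\|^{-2})$ in each cone, and elsewhere it is $O(\|\xi\|^{-2})$. Since $\omega$ ranges over a space of dimension at least four, $m$ is locally integrable and tempered.

Let $G$ be minus the inverse Fourier transform of $m$. Then $G$ is real, and $\sum_jP_jm_j=1$ almost everywhere gives $\sum_jP_j(\partial)G_j=\delta_0$. It remains to show that $G$ is a function with the stated bound.

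*One dyadic piece.* Fix a line and its cutoff $\chi$. Choose a smooth $\phi\ge0$ supported in $1/2\le\|\omega\|\le2$, with $\sum_{k\in\mathbb Z}\phi(2^{-k}\omega)=1$ for $\omega\ne0$. The function $N=\chi m\phi$ is smooth on $\mathbb R^d$. For $|\tau|\ge2/\epsilon$,
$$N(\tau,\omega)=\frac1\tau\,g\Big(\frac1\tau,\omega\Big),\qquad g(v,\omega)=\phi(\omega)\frac{L\omega+vP(\omega)}{\|L\omega+vP(\omega)\|^2}.$$
The function $g$ is smooth for $|v|\le\epsilon/2$, including across $v=0$. Consequently
$$N(\tau,\omega)=\frac\tau{1+\tau^2}\,g(0,\omega)+N_1(\tau,\omega),$$
where $N_1$ and all its derivatives are $O((1+\tau^2)^{-1})$ and vanish for $\|\omega\|>2$.

All derivatives of $N_1$ are thus integrable, so its inverse transform is bounded and rapidly decreasing. The inverse transform of $\tau/(1+\tau^2)$ is a multiple of $\operatorname{sign}(u)e^{-|u|}$. That of $g(0,\cdot)$ is a Schwartz function. Hence the inverse transform $\check N$ satisfies
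$$\|\check N(x)\|\le C(1+\|x\|)^{-d}.$$

*Summation.* By homogeneity and dominated convergence,
$$\chi m=\sum_{k\in\mathbb Z}2^{-2k}N(2^{-k}\,\cdot)$$
as tempered distributions. The transformed series is $\sum_k2^{k(d-2)}\check N(2^kx)$. It is bounded absolutely by
$$C\sum_{2^k\|x\|\le1}2^{k(d-2)}+C\|x\|^{-d}\sum_{2^k\|x\|>1}2^{-2k}\le C\|x\|^{2-d}.$$
This majorant is locally integrable and tempered, so the pointwise sum is the inverse transform of $\chi m$.

For $\chi_0m$, use a dyadic cutoff in $\|\xi\|$ instead. The basic piece is then smooth and compactly supported, and the same summation applies. ∎

## APPENDIX C
## PROOF OF THEOREM 3

Scale so that $\|s\|^2=d$ on $\mathcal S$. Then $J_0=I$ and $\gamma=d$. Let $\mu$ be an A-optimal allocation in setting 1, and the uniform distribution of times in setting 2. Let $\nu$ be $d$ times the law of $e=s/\sqrt d$ under $\mu$. Thus
$$\|e\|=1,\qquad\int d\nu=d,\qquad\int ee^Td\nu=I. \tag{21}$$

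### A. The Reweighting

For $0<\eta\le1/8$, define the following functions of $w$:
$$\rho=\Big(1+\frac{\|w\|^2}d\Big)^{-1/2},\qquad u_e=\rho\,e^Tw,\qquad f_e=\rho^2\cos u_e,$$
$$b_e=\eta\Big(\frac1d\int f_{e'}\,d\nu(e')-f_e\Big),\qquad B=\int b_e\,ee^Td\nu.$$
Then $\operatorname{Tr}B=\int b_e\,d\nu=0$, and both $|b_e|$ and $\|B\|$ are at most $2\eta\rho^2$. We first analyze a rule for which
$$w\sim N(x,\tau I),\quad\tau\le3,\qquad J=I+B(w). \tag{22}$$

By (21), $|u_e|\le\sqrt d$ and $d^{-1}\int u_e^2\,d\nu\le1$. In particular,
$$\frac1d\int|u_e|\,d\nu\le1,\qquad\frac1d\int\cos u_e\,d\nu\ge\frac12. \tag{23}$$
Direct differentiation gives $\|\nabla\rho\|\le\rho^2/\sqrt d$ and $\|\nabla^2\rho\|\le2\rho^3/d$. Hence
$$\|\nabla u_e-\rho e\|\le\rho|u_e|/\sqrt d,\qquad\|\nabla^2u_e\|\le4\rho^2/\sqrt d.$$
It follows that $\|\nabla f_e\|\le4\rho^3$ and, in spectral norm,
$$\nabla^2f_e=-\rho^4\cos u_e\,ee^T+O\big(\rho^4(1+|u_e|)/\sqrt d\big).$$
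By (21) and (23), $d^{-1}\int\nabla^2f_e\,d\nu=O(\rho^4/\sqrt d)$. Writing $g_e=\nabla b_e$, we conclude that
$$\|g_e\|\le8\eta\rho^3,\qquad\nabla^2b_e=\eta\rho^4\Big[\cos u_e\,ee^T+O\Big(\frac{1+|u_e|}{\sqrt d}\Big)\Big]. \tag{24}$$

Now differentiate $V^2=(I+B)^{-2}$ twice. Since $\|V-I\|\le C\eta$, the terms containing second derivatives of $B$ contribute
$$-2\int(Ve)^T\nabla^2b_e\,(V^2e)\,d\nu\le-\eta\rho^4d\,\big(1-C\eta-Cd^{-1/2}\big) \tag{25}$$
to $\operatorname{div}\operatorname{div}V^2$, by (23) and (24).

Six terms remain. Each has one of the forms
$$\iint(g_e^TA_1e)(e^TA_2e')(g_{e'}^TA_3e')\,d\nu(e)\,d\nu(e'),$$
$$\iint(g_{e'}^TA_1e)(e^TA_2e')(g_e^TA_3e')\,d\nu(e)\,d\nu(e'),$$
where each $A_i$ is $V$ or $V^2$. For the first form, use $\|\int h(e)e\,d\nu\|^2\le\int h^2d\nu$, which follows from (21). For the second, bound the middle factor by $\|A_2\|$, apply Cauchy–Schwarz, and use $\int(v^Te)^2d\nu=\|v\|^2$. In both cases the absolute value is at most
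$$C\int\|g_e\|^2d\nu\le C\eta^2\rho^6d.$$
Finally, $\operatorname{Tr}V-d=\operatorname{Tr}(B^2V)\le C\eta^2\rho^4d$.

For a small absolute $\eta$ and a large absolute $d_0$, these bounds yield
$$\operatorname{Tr}V+\operatorname{div}\operatorname{div}V^2\le d\,(1-\eta\rho^4/2).$$
The field $V^2$ and its first two derivatives are bounded, so (7) applies. Jensen's inequality gives $E\rho^4\ge(4+\mathrm{SNR})^{-2}$. This proves the claimed bound under (22), with $c=\eta/32$.

In setting 1, (22) is realized by observing $s_j$ first for time $\mu_j/2$, and then for time $\mu_j(1/2+b_{e_j}(w))$, where $e_j=s_j/\sqrt d$.

### B. Realization by Equally Accurate Point Samples

We need an equal-weight quadrature. The following argument is due in essence to Kane [16].

**Lemma 4:** Let $p\ge1/2$ be a probability density with respect to $d\lambda=dt/(2\pi)$ on $[0,2\pi]$, and let $k>8\pi D$. There are points $t_1,\dots,t_k$ such that $k^{-1}\sum_if(t_i)=\int fp\,d\lambda$ for every trigonometric polynomial $f$ of degree at most $D$.

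*Proof:* Let $\mathcal V$ be the space of such real polynomials with $\int fp\,d\lambda=0$. The $L^1$ Bernstein inequality $\int|f'|\,d\lambda\le D\int|f|\,d\lambda$ [17, Ch. X] shows that the total variation of $f\in\mathcal V$ satisfies
$$\operatorname{Var}f\le4\pi D\int|f|p\,d\lambda=8\pi D\int f_+p\,d\lambda\le8\pi D\max f.$$
Let $q_f=e^f/\int e^fd\lambda$, and let $t_i(f)$ be its $(i-\frac12)/k$ quantile. These points depend continuously on $f$. Splitting $[0,2\pi]$ into $k$ intervals of equal $q_f$-mass gives
$$\frac1k\sum_if(t_i(f))\ge\int fq_f\,d\lambda-\frac{\operatorname{Var}f}k.$$

Fix a Euclidean norm on $\mathcal V$. By compactness, $\max f/\|f\|$ is bounded away from zero. As $\|f\|\to\infty$ with $D$ fixed,
$$\int fq_f\,d\lambda\ge\log\int e^fd\lambda\ge\max f-O(\log\|f\|).$$
The first inequality is nonnegativity of relative entropy. The second holds because $f$ has Lipschitz constant $O(\|f\|)$.

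Define $\Phi(f)\in\mathcal V$ by $\langle\Phi(f),g\rangle=k^{-1}\sum_ig(t_i(f))$ for $g\in\mathcal V$. Since $k>8\pi D$, we have $\langle\Phi(f),f\rangle>0$ on a large sphere. By Brouwer's theorem, $\Phi$ has a zero inside it. The corresponding points integrate $\mathcal V$ exactly, and they also integrate constants. ∎

In setting 2, first take $n_1=\lfloor n/2\rfloor$ uniform samples, so that $\tau=n/n_1\le3$. Let $k=n-n_1\ge26d$ and
$$p(t)=1+\frac nk\,b_{s(t)/\sqrt d}(w).$$
This is a probability density, and $p\ge1-4\eta\ge1/2$. The entries of $s(t)s(t)^T$ have degree at most $d-1$. Lemma 4 therefore supplies $k$ further times for which
$$J=\frac{n_1}nI+\frac kn\int p\,ss^Td\lambda=I+B(w).$$
The set of such $k$-tuples is compact and has a closed graph in $w$. Choosing its lexicographically smallest element gives a Borel rule satisfying (22). ∎

## APPENDIX D
## PROOF OF THEOREM 4

After scaling, we may use unit sampling vectors and total time $d$, so that $J_0=I$ and $\gamma=d$. Put $\ell=d-1$.

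First observe each coordinate for time $1-\sqrt d/\ell$. Then $w\sim N(x,\tau I)$, with $1\le\tau\le1+C/\sqrt d$. Let
$$r=\|w\|,\qquad e=w/r,\qquad b=\frac{\sqrt d}{1+r^2/d}.$$
Next observe $e$ for time $b+\sqrt d/\ell$. Observe each vector of a measurably chosen orthonormal basis of $e^\perp$ for time $(\sqrt d-b)/\ell$. The total time is $d$.

The matrix $J$ has eigenvalue $1+b$ along $e$, and $1-b/\ell$ on $e^\perp$. Hence
$$V^2=qI-h\,ee^T,\qquad q=(1-b/\ell)^{-2},\qquad h=q-(1+b)^{-2}.$$
This field is bounded, and its derivatives of order $k=1,2$ are $O(r^{-k})$. Since $d>2$, the origin contributes no boundary term, and (7) applies. With primes denoting derivatives in $r$,
$$r^2\operatorname{div}\operatorname{div}V^2=r^2q''+\ell rq'-r^2h''-2\ell rh'-\ell(\ell-1)h.$$

Put $v=b/(1+b)$. We have $|rb'|+|r^2b''|\le Cb$ and $b/d\le v$. It follows that
$$|rq'|+|r^2q''|+|rh'|+|r^2h''|\le Cv.$$
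Also $h\ge1-(1+b)^{-2}\ge v$. Therefore
$$\operatorname{div}\operatorname{div}V^2\le-(d^2-Cd)\,v/r^2.$$
For large $d$, the bound $br^2\le d^{3/2}$ gives
$$\operatorname{Tr}V-d=\frac{b^2}{1+b}+\frac{b^2}{\ell-b}\le2bv\le2d^{3/2}\,v/r^2.$$
Substituting into (7),
$$R(x)\le d-\big(1-Cd^{-1/2}\big)\,d^2E[v/r^2]<d. \tag{26}$$

As a function of $t=r^2$, the quantity $v/r^2$ equals $t^{-1}(1+d^{-1/2}+td^{-3/2})^{-1}$, which is convex. Let $u=Er^2=\|x\|^2+\tau d\ge d$. By Jensen's inequality,
$$d^2E[v/r^2]\ge\frac{d^2}{u\,(1+d^{-1/2}+ud^{-3/2})}\ge\frac{d^2}u-2\sqrt d\ge\frac d{1+\mathrm{SNR}}-C\sqrt d.$$
Together with (26), this proves (16).

For the converse, draw $x$ from $N(0,\lambda I)$. By (2), the posterior covariance under any rule is $(J+I/\lambda)^{-1}$. Since $\operatorname{Tr}J=d$, its trace is at least $d\lambda/(1+\lambda)$. This bounds the average MSE of every reconstruction from below, so
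$$E\psi(\|x\|^2/d)\ge\frac\lambda{1+\lambda}.$$
As $d\to\infty$, $\|x\|^2/d\to\lambda$ in probability, and the left side tends to $\psi(\lambda)$. ∎
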